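# When Is It Optimal to Equalize Variances? Impartial Selection of an Extreme Population under Multistage Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** A standard way to select the extreme population among $K$ is to sample until all estimators have the same variance. We ask whether this allocation is the cheapest one among impartial procedures, that is, procedures that select populations with equal true values with equal probability. Let $w_i$ be the share of population $i$ in the sum of the asymptotic variances. In the limiting normal model, the answer is governed by the inequality $\sum_i|w_i-1/K|\le 1-2/K$. For three populations and every confidence level, equalizing is globally optimal if and only if the inequality holds. For every $K\ge3$, the largest possible saving in normalized sample size tends to zero at high confidence if and only if it holds. The saving is exactly zero at all sufficiently high confidence levels on an explicit open set, which includes every case where the largest variance is less than twice the smallest. Without impartiality, equalizing is optimal only when the variances are already equal. We transfer the lower bounds to multistage sampling and illustrate them with the Gini index.

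## 1 Introduction

Suppose that an agency rewards the region with the lowest income inequality on the basis of household surveys. The agency wants to be right with high probability when one region is clearly ahead. The regions have a further concern: two regions with the same Gini index should have the same chance of winning, however difficult each is to survey. Choosing the best estimate does not ensure this. If three regions are tied and two are measured very precisely, the third wins almost half of the time. Emelianov et al. (2022) and Kawato and Sakaguchi (2026) discuss such effects of unequal variances.

Shivam, Chattopadhyay and Hazra (2026) argue that populations should be compared through estimators of equal variance. Their online algorithm arranges this under a stratified multistage design, and they show that it attains the required confidence asymptotically. In the limit it also treats tied populations alike. However, a rule may use unequal variances and correct for them by adjustment or randomization. It is therefore natural to ask whether the same even treatment can be obtained from a smaller sample.

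The equal-variance allocation goes back to Bechhofer (1954), and its version for unknown variances to Dudewicz and Dalal (1975). Hall (1959) proved that Bechhofer's rule is most economical for a common variance and a common sample size. Gupta and Miescke (1988) showed that the natural rule, which selects the best estimate, is minimax only when the estimators have equal variances. The closest earlier work is Bechhofer, Hayter and Tamhane (1991). They fixed the natural rule, determined the confidence levels at which the equal-variance allocation is locally optimal for it, and examined global optimality numerically for $K=3$. They did not impose impartiality, so their class of procedures differs from ours.

### 1.1 Main contributions of this Article

We optimize jointly over all allocations and all impartial rules, including randomized and non-monotone ones. Impartiality is the analogue for selection of similarity in testing. By continuity, it follows from the requirement that a better population is never less likely to be chosen, which is a form of the meritocratic principle of Joseph et al. (2016).

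We obtain a necessary and sufficient condition for global optimality at $K=3$, and the condition does not depend on the confidence level. We then find the sharp high-confidence threshold for every $K$, and prove exact optimality on an explicit open set. The lower bounds start from the classical Neyman-structure argument (Lehmann and Romano, 2005, Chapter 4). The converses require exactly impartial rules for unequal variances, which we construct.

Section 2 formulates the problem and Section 3 describes the new procedures. Section 4 contains the theorems, Section 5 an application, and Section 6 concluding remarks. Supporting lemmas are proved in the Appendix.

## 2 Multistage Sampling Design and Problem Formulation

### 2.1 The limiting model

There are $K$ independent populations with measures $g_1,\dots,g_K$. The extreme population has the smallest measure, and is to be found whenever it leads by at least $\delta^*$. An estimator based on $n_i$ primary sampling units (PSUs), allocated proportionally to the strata, is asymptotically normal with variance $\xi_i^2/n_i$, where $\xi_i^2>0$. For a reference value $g_0$, put
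$$\theta_i=\frac{g_0-g_i}{\delta^*},\qquad m_i=\frac{n_i\delta^{*2}}{\xi_i^2},\qquad w_i=\frac{\xi_i^2}{\sum_j\xi_j^2}.$$
As $\delta^*\to0$, we are led to independent observations
$$X_i\sim N(\theta_i,1/m_i),\qquad i=1,\dots,K,\tag{2.1}$$
and we seek the largest $\theta_i$. The total number of PSUs is proportional to $w\cdot m$, which we call the *cost*. We work in (2.1) and return to the survey in Corollary 1.

### 2.2 Problem statement

A *procedure* consists of a design $m\in(0,\infty)^K$ and a rule $\psi$. The rule selects $i$ with probability $\psi_i(X)$, where $\psi_i\ge0$ and $\sum_i\psi_i=1$. Write $p_i(\theta)=E_\theta\psi_i(X)$ and fix $0<\delta<1-1/K$. A procedure is

- *valid* if, for each $i$, $p_i\ge1-\delta$ on $\Omega_i=\{\theta:\theta_i\ge\theta_j+1\text{ for all }j\ne i\}$;
- *impartial* if $p_i(\theta)=p_j(\theta)$ whenever $\theta_i=\theta_j$.

Let $\psi^0$ be the natural rule, which selects the largest $X_i$. Let $h$ solve $\int\Phi(y+h)^{K-1}\phi(y)\,dy=1-\delta$. The online algorithm corresponds to $(h^2\mathbf 1,\psi^0)$, which is valid and impartial and costs $h^2$. The largest possible *saving* is
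$$\Delta(\delta)=h^2-\inf\{w\cdot m:(m,\psi)\text{ is valid and impartial}\}\ \ge 0.$$
The central condition is
$$\sum_{i=1}^K\Big|w_i-\frac1K\Big|\le1-\frac2K.\tag{2.2}$$
With $w(A)=\sum_{i\in A}w_i$, it is equivalent to
$$w(A)\le\frac12+\frac{|A|-1}{K}\quad\text{for every nonempty }A.\tag{2.3}$$

We use the following notation. The unit vectors are $e_i$, $Z$ denotes a standard normal variable, $\bar\Phi=1-\Phi$, $z_\delta=\bar\Phi^{-1}(\delta)$ and $r=h/\sqrt2$. The standard bivariate normal distribution function is $\Phi_2(\cdot,\cdot;\rho)$. Put
$$v_{ij}^2=\frac{m_im_j}{m_i+m_j}\le\frac{m_i+m_j}4,\qquad \bar X_{ij}=\frac{m_iX_i+m_jX_j}{m_i+m_j}.$$
Let $\mathcal F_{ij}$ be generated by $\bar X_{ij}$ and the $X_l$ with $l\ne i,j$. It is independent of $X_i-X_j$. Bonferroni's inequalities give
$$\delta\le(K-1)\bar\Phi(r),\qquad \delta\sim(K-1)\bar\Phi(r)\ \text{ as }\delta\to0.\tag{2.4}$$

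### 2.3 Illustration

For $K=2$, the natural rule is impartial under every design, and a design admits a valid rule exactly when $v_{12}\ge z_\delta$. The optimum is Neyman's allocation $n_i\propto\xi_i$. Equalizing is thus optimal only if $w_1=w_2$, which is (2.2). For $K=3$, condition (2.2) describes the hexagon $1/6\le w_i\le1/2$, $i=1,2,3$.

## 3 Impartial Procedures with Unequal Variances

We describe three procedures for use when (2.2) fails. Lemmas 4–6 verify their properties.

Call a family $\pi=(\pi_i)$ of bounded functions *balanced* if $E_\theta\pi_i=E_\theta\pi_j$ whenever $\theta_i=\theta_j$. Its *completion* is
$$\psi_i=\pi_i+\frac1K\Big(1-\sum_l\pi_l\Big),$$
which assigns the unused probability by a uniform lottery. A nonnegative completion of a balanced family is an impartial rule.

### 3.1 Procedure I: $K=3$ and $w_3>1/2$

This procedure adds noise to make the contrasts exchangeable. It then removes part of the effect of that noise by deconvolution.

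Choose $\tau$ and $\eta>0$ with $2-3w_3<\tau<(1-\eta)/2$. For small $\epsilon>0$, set
$$s=h^{-2}+\tau\epsilon^2,\qquad 1/m_1=1/m_2=s-2\epsilon^2,\qquad 1/m_3=s+\epsilon^2.$$
Let $k$ be an even probability density with variance $\eta$ and Fourier transform $\hat k\in C_c^\infty$. A rescaled square of a real, even, band-limited Schwartz function will do. Define $G$ by $G(-\infty)=0$ and $\widehat{G'}(\omega)=e^{\omega^2/2}\hat k(\omega)$. Put $b=G-1_{(0,\infty)}$, with $b(0)=0$.

Let $D(x)=\max_i x_i-\min_i x_i$ and $\lambda=(1+D/R)^{-4}$, where $R\ge1$ is large. With $l$ denoting the index other than $i,j$, define
$$\zeta_i^0(x)=\psi_i^0(x)+\sum_{j\ne i}b(x_i-x_j)1\{x_i+x_j>2x_l\},\qquad \zeta_i=(1-\lambda)\zeta_i^0+\lambda/3.$$
The rule is $\psi_i(x)=(N\zeta_i)(x/\epsilon)$, where $Nf(x)=Ef(x+Z(e_1-e_2))$.

### 3.2 Procedure II: $K=3$ and $w_3<1/6$

This procedure gives each population a mirror image of the natural selection region of population 3.

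Choose $5<y<(1-w_3)/w_3$, and set $m_1=m_2=h^2(1-\epsilon)$ and $m_3=h^2(1+y\epsilon)$. Put $\kappa=2m_1/(m_1+m_3)<1$ and $u_i=x_i-x_3$. Consider the disjoint cones
$$C_1=\{u_1>0,\ \kappa u_1>u_2\},\quad C_2=\{u_2>0,\ \kappa u_2>u_1\},\quad C_3=\{u_1<0,\ u_2<0\}.$$
Obtain $X'$ from $X$ by adding independent centred normal noise of variance $\nu=1/m_1-1/m_3$ to $X_3$. Let
$$q(x)=\min_c\sum_i(x_i-c)^2,\qquad q_m(x)=\min_c\sum_i\frac{m_i}{m_1}(x_i-c)^2.$$
For small $\gamma>0$, the rule is the completion of
$$\pi_i(x)=e^{-\gamma(q_m(x)+\nu)}1_{C_i}(x)+E\big[(1-e^{-\gamma q(X')})\psi_i^0(X')\mid X=x\big].\tag{3.1}$$

### 3.3 Procedure III: $K\ge3$ and high confidence

This procedure equalizes the variances by adding noise and demands a winning margin. It then corrects the rule where exactly two populations are in contention.

Let $A$ violate (2.3). Put $b_0=1/2-(|A|-1)/K$ and choose $b_1$ with $1-w(A)<b_1<b_0$. For small $t>0$, set
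$$\mu=h^2-4tb_1,\qquad y_i=4t\,1\{i\notin A\},\qquad m_i=\mu+y_i.$$
Obtain $X'$ by adding independent centred normal noise so that every coordinate has variance $1/\mu$. Let $T_0$ satisfy $P(T_0>u)=e^{-u/2}(1+u)^{-3/2}$ for $u\ge0$. Let the independent margin $T$ equal $t$ with probability $1-t^2$ and $T_0$ otherwise. Put
$$\pi_i^0(x)=P\big(\mu(X_i'-X_j')>T\text{ for all }j\ne i\mid X=x\big).$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $U$ be large. For a pair $\{i,j\}\not\subseteq A$, write $s=y_i+y_j\in\{4t,8t\}$ and define
$$\alpha(u)=\Phi\Big(\frac{u-t}{\sqrt s}\Big),\qquad \alpha^*(u)=\Phi\Big(\frac u{\sqrt{s-4t}}\Big),\qquad f=\alpha^*-\alpha,$$
where $\alpha^*=1_{(0,\infty)}$ if $s=4t$. Define also
$$B(u)=\int_u^\infty\frac{(z-u)^{K-3}}{(K-3)!}e^{-z/2}f(z)\,dz,\qquad F(u)=e^{u/2}B(u)\chi(u/U),$$
$$u_{ij}=\mu(x_i-x_j),\qquad \chi_{ij}=\prod_{l\ne i,j}\chi\big(\mu^{1/3}(\bar x_{ij}-x_l-\tfrac12)\big).$$
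With the operators $\mathcal D_l=x_l-m_l^{-1}\partial_l$, put
$$\eta_{ij}=\prod_{l\ne i,j}(\mathcal D_i-\mathcal D_l)\big[F(u_{ij})\chi_{ij}\big].$$
Set $\eta_{ij}=0$ for $i,j\in A$. The rule is the completion of $\pi_i=\pi_i^0+(1-t^2)\sum_{j\ne i}\eta_{ij}$.

## 4 Theoretical Results

### 4.1 Three populations

**Theorem 1.** *Let $K=3$ and $0<\delta<2/3$.*

*(i) If a valid impartial procedure has $m_1\le m_2\le m_3$, then $3m_1+2m_2+m_3\ge6h^2$, with equality only if $m=h^2\mathbf 1$.*

*(ii) $\Delta(\delta)=0$ if and only if $1/6\le w_i\le1/2$ for all $i$. In that case $h^2\mathbf 1$ is the only optimal design.*

**Proof of Theorem 1 (i):** Populations 1 and 3 are tied at $e_2$. Hence $p_1(e_2)\le\delta/2$, and
$$p_1(e_1)-p_1(e_2)\ge1-3\delta/2.\tag{4.1}$$
Lemma 1(i) also gives $E_{e_2}[\psi_1\mid\mathcal F_{13}]\le1/2$.

Put $a=\frac12\sqrt{m_1+m_2}$, $v=v_{13}<2a$ and $Y=v(X_1-X_3)$. The likelihood ratio $\Lambda=dP_{e_1}/dP_{e_2}$ equals $\Lambda_0e^{vY}$, where $\Lambda_0$ is $\mathcal F_{13}$-measurable. Let $V=(\Lambda_0-1)^+$. Taking expectations under $e_2$,
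$$p_1(e_1)-p_1(e_2)=E[\psi_1(\Lambda-1)]\le E(\Lambda-1-V)^++\tfrac12EV.$$
Now $\Lambda-1-V>0$ exactly on $W=\{Y>0,\Lambda>1\}$. Also, $\frac12EV=E[V;Y>0]=E[V;W]$. The right side therefore equals $P_{e_1}(W)-P_{e_2}(W)$.

The variable $\log\Lambda$ has variance $4a^2$, mean $\pm2a^2$ under $e_1$ and $e_2$, and covariance $v$ with $Y$. Consequently
$$P_{e_1}(W)-P_{e_2}(W)=J(a,v):=\Phi_2\Big(v,a;\frac v{2a}\Big)-\Phi_2\Big(0,-a;\frac v{2a}\Big).$$
The definition of $h$ gives $J(r,r)=(1-\delta)-\delta/2$. By (4.1) and Lemma 2,
$$\frac32h^2=3r^2\le2a^2+v^2\le\frac{m_1+m_2}2+\frac{m_1+m_3}4.$$
This is the stated inequality. Equality requires $m_1=m_3$, and hence $m=h^2\mathbf 1$. ∎

**Proof of Theorem 1 (ii):** Suppose that $w$ lies in the hexagon, and label the populations so that $m_1\le m_2\le m_3$. Then
$$w\cdot m=m_1+(1-w_1)(m_2-m_1)+w_3(m_3-m_2)\ge\frac{3m_1+2m_2+m_3}{6},$$
and part (i) applies. Otherwise, after relabelling, $w_3>1/2$ or $w_3<1/6$. Lemma 4 or Lemma 5 then gives $\Delta(\delta)>0$. ∎

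### 4.2 Any number of populations

The saving in the next theorem is absolute: it is not divided by the cost $h^2$, which tends to infinity.

**Theorem 2.** *Let $K\ge3$.*

*(i) If (2.2) holds, then $\Delta(\delta)\to0$ as $\delta\to0$.*

*(ii) If (2.2) fails, then $\liminf_{\delta\to0}\Delta(\delta)>0$.*

**Proof of Theorem 2 (i):** Let $\delta\to0$ and consider valid impartial procedures with $w\cdot m\le h^2$. Lemma 1(ii) gives $1/m_i+1/m_j\le(2+o(1))/h^2$ for $i\ne j$. Since $\max_iw_i\le1/2$, it follows that $\sum_iw_ih^2/m_i\le1+o(1)$. Thus
$$\sum_iw_i\Big(\frac{m_i}{h^2}+\frac{h^2}{m_i}-2\Big)\le o(1).$$
Each summand is nonnegative, so $m_i/h^2\to1$ for every $i$.

Label the populations so that $m_1\le\dots\le m_K$. Define $\lambda_2,\dots,\lambda_K$ by
$$\lambda_2+\dots+\lambda_j=\min\{1,2(j-1)/K\}.$$
They sum to one and lie in $[0,2/K]$. Put $H=\sum_{j\ge2}\lambda_j\psi_j\in[0,1]$. Validity and impartiality give $E_{e_1}H\le\delta/(K-1)$.

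Let $Y_j=v_{1j}(X_1-X_j)$ and $W_j=\{Y_j<v_{1j}/20\}$. The correlation of $Y_j$ and $Y_l$ tends to $1/2$. Considering their sum, we get
$$P_{e_1}(W_j\cap W_l)\le\bar\Phi\big((1.9/\sqrt3+o(1))r\big)=o(\delta).$$
Bonferroni's inequality now yields
$$\frac\delta{K-1}\ge\sum_{j\ge2}E_{e_1}[H;W_j]-o(\delta).\tag{4.2}$$

By Lemma 1(i), $E_{e_1}[\psi_l;W_j]$ is the same for all $l\ne1,j$. Since $(1-\lambda_j)/(K-2)\ge\lambda_j/2$,
$$E_{e_1}[H;W_j]=E_{e_1}\Big[\lambda_j\psi_j+\frac{1-\lambda_j}{K-2}(1-\psi_1-\psi_j);W_j\Big]\ge\lambda_jE_{e_1}[H_j;W_j],$$
where $H_j=(1-\psi_1+\psi_j)/2\in[0,1]$.

Write $v=v_{1j}$. Let $\theta^0$ have coordinates $1$ and $j$ equal to $m_1/(m_1+m_j)$ and all others zero. Then $E_{\theta^0}H_j=1/2$ by impartiality, and $dP_{e_1}/dP_{\theta^0}=e^{vY_j-v^2/2}$. Pointwise,
$$(H_j1_{W_j}-1\{Y_j<0\})(e^{vY_j}-1)\ge0.$$
Integrating under $\theta^0$ gives
$$E_{e_1}[H_j;W_j]\ge\bar\Phi(v)-e^{-v^2/2}\bar\Phi(v/20)=(1-o(1))\bar\Phi(v).$$

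Combine this with (4.2), (2.4) and the convexity of $x\mapsto\bar\Phi(\sqrt x)$. We obtain
$$\bar\Phi\Big(\sqrt{\textstyle\sum_j\lambda_jv_{1j}^2}\Big)\le(1+o(1))\bar\Phi(r).$$
Because $e^{z^2/2}\bar\Phi(z)$ is decreasing, $\sum_j\lambda_jv_{1j}^2\ge r^2-o(1)$. Therefore
$$\frac{m_1}2+\sum_{j\ge2}\frac{\lambda_j}2m_j\ge h^2-o(1).$$
The weights on the left have partial sums $\min\{1,1/2+(j-1)/K\}$. By (2.3), these dominate the partial sums of $w$. Since $m$ is nondecreasing, summation by parts gives $w\cdot m\ge h^2-o(1)$. ∎

**Proof of Theorem 2 (ii):** By Lemma 6, there is a fixed $t>0$ for which Procedure III is valid and impartial for all small $\delta$. Its cost is $h^2-4t(b_1-1+w(A))$, and $b_1>1-w(A)$. ∎

On a smaller set of variances, the saving vanishes exactly.

**Theorem 3.** *Let $K\ge3$ and suppose that*
$$(1-Kw_i)^++(1-Kw_j)^+<\frac{K-2}{K-1}\qquad\text{for all }i\ne j.\tag{4.3}$$

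*(i) For every $\delta$, each design $m\ne h^2\mathbf 1$ that is sufficiently near $h^2\mathbf 1$ and admits a valid impartial rule costs more than $h^2$.*

*(ii) For all sufficiently small $\delta$, $\Delta(\delta)=0$ and $h^2\mathbf 1$ is the only optimal design.*

Condition (4.3) holds if $\max_i\xi_i^2<2\min_i\xi_i^2$, because then $w_i>1/(2K-1)$ and $w_i+w_j>1/(K-1)$.

**Proof of Theorem 3 (i):** Suppose that a valid impartial procedure has $y=m-h^2\mathbf 1\ne0$ and $w\cdot y\le0$. Fix $0<\eta<1$ so small that all vectors $w+\eta(e_i-e_j)$ satisfy (4.3). Let $w'$ be such a vector with $y_i$ smallest and $y_j$ largest. Then
$$w'\cdot y=w\cdot y-\eta(\max_l y_l-\min_l y_l)\le-\eta\|y\|_\infty.\tag{4.4}$$
Define
$$c_i=\frac{K-1}{K-2}(Kw_i'-1),\qquad c_{ij}=\frac{c_i^+c_j^--c_j^+c_i^-}{\sum_lc_l^+},$$
with $c_{ij}=0$ if $c=0$. Then $c_{ij}=-c_{ji}$, $\sum_jc_{ij}=c_i$ and $\sum_ic_i=0$. By (4.3), $c_i^-+c_j^-\le1$ for $i\ne j$.

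Let $L_i=dP_{e_i}/dP_0=e^{m_iX_i-m_i/2}$, and put
$$M_{ij}=\max\Big\{\sqrt{L_iL_j},\ \max_{l\ne i,j}L_l\Big\},\qquad S_i=L_i+\sum_{j\ne i}c_{ij}(L_i-M_{ij}).$$
Since $M_{ij}$ is $\mathcal F_{ij}$-measurable, Lemma 1(i) gives $E_0[(\psi_i-\psi_j)M_{ij}]=0$. Hence
$$E_0\sum_i\psi_iS_i=\sum_i(1+c_i)p_i(e_i)\ge K(1-\delta).$$

We claim that $S_i$ is largest when $L_i$ is largest. Suppose that $L_1$ is largest and $i\ne1$. Then $M_{ij}=L_1$ for $j\ne1,i$. Moreover, $d_j=L_1-M_{1j}$ lies in $[0,L_1-L_i]$ for every $j\ne1$. Thus
$$S_1-S_i=(1+c_i)(L_1-L_i)+\sum_{j\ne1}c_{1j}d_j-c_{i1}d_i\ge(1-c_i^--c_1^-)(L_1-L_i)\ge0.$$
This proves the claim. It follows that
$$K(1-\delta)\le\mathcal U(m):=E_0\max_iL_i+\sum_{i<j}c_{ij}Q_{ij},\qquad Q_{ij}=E_0[L_i\vee M_{ij}-L_j\vee M_{ij}].\tag{4.5}$$

At $h^2\mathbf 1$, all $Q_{ij}$ vanish and $\mathcal U=K(1-\delta)$. By Lemma 7(i), the gradient of $\mathcal U$ there is a positive multiple of $w'$. Only finitely many $w'$ occur, so (4.4) contradicts (4.5) when $y$ is small. ∎

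**Proof of Theorem 3 (ii):** Keep the same notation, without assuming that $y$ is small. The numbers $\omega_{ij}=1+c_i+c_j$ are nonnegative, and
$$\sum_{i<j}\omega_{ij}(y_i+y_j)=K(K-1)\,w'\cdot y.\tag{4.6}$$
Lemma 1(ii) gives $y_i+y_j\ge-8\log(K-1)$. With (4.4) and (4.6), this shows that $\|y\|_\infty\le4\log(K-1)/\eta$.

We may therefore apply Lemma 7(ii). The function $e(x)=2\bar\Phi(\sqrt x/2)$ appearing there is decreasing and convex. Using (4.4) and (4.6) again,
$$\mathcal U(h^2\mathbf 1)-\mathcal U(m)\ge\Big(K(K-1)\eta\,|e'(2h^2)|-O(he^{-h^2/3})\Big)\|y\|_\infty.$$
Since $|e'(2h^2)|$ has order $h^{-1}e^{-h^2/4}$, the right side is positive for small $\delta$. This contradicts (4.5). ∎

### 4.3 The role of impartiality

**Theorem 4.** *(i) If the $w_i$ are not all equal, then for every $\delta$ some valid procedure, not necessarily impartial, costs less than $h^2$.*

*(ii) If $\delta\le1/2$, every valid impartial procedure has $m_i\ge h^2/8$ for all $i$.*

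Thus, even when (2.2) fails, equalizing is within a universal factor of the best impartial design.

**Proof of Theorem 4 (i):** Select the largest $X_i+a_i$, for constants $a_i$. By monotonicity, this rule is valid if all $p_i(e_i)\ge1-\delta$. At $(m,a)=(h^2\mathbf 1,0)$, the Jacobian of $(p_i(e_i))_i$ in $a$ is a positive multiple of $KI-\mathbf 1\mathbf 1^{\mathsf T}$. The gradient of $\sum_ip_i(e_i)$ in $m$ is a positive multiple of $\mathbf 1$.

Move $m$ in a direction $y$ with $\mathbf 1\cdot y>0>w\cdot y$. Move $a$ so that all $p_i(e_i)$ have the same derivative. That derivative is positive, while the cost decreases. ∎

**Proof of Theorem 4 (ii):** By the Neyman–Pearson lemma, replacing $\theta$ by $\theta+e_i$ changes each $\Phi^{-1}(p_l(\theta))$ by at most $\sqrt{m_i}$. For $j\ne i$, we have $p_j(e_j)\ge1/2$ and $p_i(e_j)\le\delta/(K-1)\le\bar\Phi(r)$. Since $p_i=p_j$ at $e_i+e_j$, we get $2\sqrt{m_i}\ge r$. ∎

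**Corollary 1.** *Under AN1 in the Appendix, consider survey procedures indexed by $\delta^*\to0$, which may use all the sampled data. Suppose that their PSU counts satisfy $\delta^{*2}N_i\to\nu_i\in(0,\infty)$ in probability at $\theta=0$. Suppose also that they are valid and impartial in the limit at each fixed $\theta$. Then*
$$\sum_i\nu_i\ge\big(h^2-\Delta(\delta)\big)\sum_i\xi_i^2.$$
*In particular, when $\Delta(\delta)=0$, none has a smaller first-order sample size than the online algorithm, for which $\nu_i=h^2\xi_i^2$.*

**Proof of Corollary 1:** Fix $\epsilon>0$ and truncate sampling at $(1+\epsilon)\nu_i/\delta^{*2}$ PSUs from population $i$. These experiments are locally asymptotically normal, with limit (2.1) and $m_i=(1+\epsilon)\nu_i/\xi_i^2$. By contiguity, truncation changes the selection probabilities by $o(1)$.

Along a subsequence, the decision and the score converge jointly at $\theta=0$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) then shows that the selection probabilities converge, for every $\theta$, to those of a rule in (2.1). This rule is valid and impartial, so $w\cdot m\ge h^2-\Delta(\delta)$. Let $\epsilon\to0$. ∎

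## 5 Application

Table 1 of Shivam, Chattopadhyay and Hazra (2026) reports mean cluster sample sizes for comparisons of three Gini indices. Since $N_i\approx h^2\xi_i^2/\delta^{*2}$, their proportions are rough estimates of $w$.

| Income distributions | Estimated $w$ |
|---|---|
| Three gamma | $(0.37,\ 0.29,\ 0.34)$ |
| Three lognormal | $(0.26,\ 0.32,\ 0.42)$ |
| Two Pareto, one gamma | $(0.27,\ 0.42,\ 0.31)$ |
| Two gamma, one lognormal | $(0.35,\ 0.32,\ 0.34)$ |

All four vectors lie well inside the hexagon. For such shares, Theorem 1 shows that no other allocation, combined with any impartial rule, is cheaper at any confidence level. We omit the two remaining settings of that table. The all-Pareto setting has a largest share of $0.495$, too near the boundary for this approximation. The other has sample sizes too small to estimate $w$.

## 6 Concluding Remarks

Equalizing variances is never optimal for heteroscedastic populations if all rules are allowed. With three or more populations, equal treatment of ties makes it optimal over a wide range of variances. Condition (2.2) is the exact boundary for $K\le3$ at every confidence level. For all $K$, it is the exact boundary for a vanishing saving at high confidence.

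For $K\ge4$, we have not determined the full set on which $\Delta(\delta)=0$ at a fixed $\delta$. The procedures of Section 3 establish sharpness and are not tuned for practical use. Our results concern sample sizes that are nonrandom to first order, so they do not cover bandit algorithms that eliminate populations during sampling.

## 7 Appendix

### 7.1 Assumption for Corollary 1

**AN1.** PSUs are drawn independently, and a fixed proportion $a_{is}$ of those from population $i$ comes from stratum $s$. The model contains stratum laws $P_{is,u}$, for $u$ near 0, under which $g_i=g_0-u$. They are differentiable in quadratic mean at 0, with Fisher informations satisfying $\sum_sa_{is}I_{is}=1/\xi_i^2$. The configuration $\theta$ means $u=\delta^*\theta_i$ in population $i$.

This is the usual least favourable submodel for an efficient estimator (van der Vaart, 1998, Chapter 25). It does not require the full model to be parametric.

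### 7.2 Proof of Lemmas

**Lemma 1.** *(i) For an impartial procedure, $E_\theta[\psi_i\mid\mathcal F_{ij}]=E_\theta[\psi_j\mid\mathcal F_{ij}]$ whenever $\theta_i=\theta_j$. (ii) For a valid procedure with $\delta\le1/2$, $v_{ij}^2\ge r^2-2\log(K-1)$.*

*Proof.* (i) The subfamily $\theta_i=\theta_j$ is a full exponential family for which $\mathcal F_{ij}$ is complete and sufficient. On this subfamily, $\psi_i-\psi_j$ has mean zero.

(ii) Take $\theta_i-\theta_j=1$, with all other coordinates very low. Reflect $\theta_i$ and $\theta_j$ about their $m$-weighted mean to get $\theta'\in\Omega_j$. The total variation distance between $P_\theta$ and $P_{\theta'}$ is $2\Phi(v_{ij})-1$. Validity makes it at least $1-2\delta$, so $v_{ij}\ge z_\delta$. Finally, (2.4) and the monotonicity of $e^{z^2/2}\bar\Phi(z)$ give $r^2\le z_\delta^2+2\log(K-1)$. ∎

**Lemma 2.** *The function $J(x,x)$ is strictly increasing for $x>0$. If $0<v<2a$ and $3x^2=2a^2+v^2$, then $J(a,v)\le J(x,x)$.*

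*Proof.* Put $\rho=v/(2a)$. The derivative of $\Phi_2$ in $\rho$ is the bivariate density (Plackett, 1954). The densities at $(v,a)$ and $(0,-a)$ agree because $2\rho va=v^2$, so these terms cancel. Hence
$$J_v=\phi(v)\Phi(k_v),\qquad J_a=2\phi(a)\Phi(k_a),\qquad k_v=\frac{a-\rho v}{\sqrt{1-\rho^2}},\quad k_a=\frac{v/2}{\sqrt{1-\rho^2}}.$$
Both derivatives are positive. Along the ellipse $2a^2+v^2=3x^2$,
$$\frac{dJ}{dv}=v\Big[\frac{\phi(v)}v\Phi(k_v)-\frac{\phi(a)}a\Phi(k_a)\Big].$$
The difference $k_v-k_a$ has the sign of $(a-v)(2a+v)$. Thus $dJ/dv$ has the sign of $a-v$, and the maximum is at $a=v$. ∎

**Lemma 3.** *Let $(m^\epsilon,\psi^\epsilon)$ be procedures whose rules depend only on contrasts. Suppose that, as $\epsilon\to0$, $m^\epsilon\to h^2\mathbf 1$ and $p^\epsilon$ converges uniformly to the selection probabilities $p^0$ of $(h^2\mathbf 1,\psi^0)$. If $p_i^\epsilon(e_i)\ge1-\delta$ for all $i$, the procedures are valid for small $\epsilon$.*

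*Proof.* The second derivatives of $p^\epsilon$ in $\theta$ are uniformly bounded, so the gradients also converge uniformly. Normalize $\theta\in\Omega_i$ by $\theta_i=1$. We have $\partial_jp_i^0<0$ for $j\ne i$. On the cube where all such $\theta_j\in[-1,0]$, the same holds for $p_i^\epsilon$ when $\epsilon$ is small, so its minimum there is at $e_i$. Outside the cube, $p_i^0$ exceeds $1-\delta$ by a fixed positive amount. ∎

In the next two proofs, $\beta=\phi(r)\Phi(r/\sqrt3)$.

**Lemma 4.** *For large $R$ and then small $\epsilon$, Procedure I is valid and impartial and costs less than $h^2$.*

*Proof.* The cost is $h^2-h^4(\tau-2+3w_3)\epsilon^2+O(\epsilon^4)<h^2$.

The function $G'$ is even and Schwartz, with integral 1 and second moment $\eta-1$. Thus $b$ is odd, bounded and rapidly decreasing, and $\int ub(u)\,du=(1-\eta)/2$. Also, $EG(u+Z)$ is the distribution function of $k$. Hence $EG(u+\sigma Z)\ge0$ for every $\sigma\ge1$.

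*Nonnegativity.* Let $x_i\ge x_j\ge x_l$ and $D=D(x)>0$. If $\|y-x\|_\infty\le D/16$, then
$$y_i+y_j>2y_l,\qquad y_j+y_l<2y_i,\qquad y_i-y_l\ge7D/8.$$
Apart from ties, it follows that
$$(\zeta_i^0,\zeta_j^0,\zeta_l^0)(y)=\big(G(y_i-y_j),G(y_j-y_i),0\big)+O((1+D)^{-4}).$$
The operator $N$ adds noise of standard deviation 1 or 2 to each difference. Since $P(|Z|>D/16)=O((1+D)^{-4})$, every component of $N\zeta^0(x)$ is at least $-C(1+D)^{-4}$.

With constants independent of $R\ge1$, we also have
$$1-\lambda\le\lambda(1+D)^4/R,\qquad E|\lambda(x+Z(e_1-e_2))-\lambda(x)|\le C\lambda(x)/R.$$
Therefore $N\zeta_i\ge\lambda(1/3-C'/R)\ge0$ for large $R$. As $\sum_i\zeta_i=1$, $\psi$ is a rule.

*Impartiality.* Every pairwise difference of $X+\epsilon Z(e_1-e_2)$ has variance $2s$. Hence $p_i(\theta)=E\zeta_i(Y/\epsilon)$ with $Y\sim N(\theta,sI)$. The family $\zeta$ is permutation equivariant, so the rule is impartial.

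*Validity.* We evaluate the terms of $p_1(e_1)$. The term $\psi_1^0$ contributes
$$\Phi_2\big((2s)^{-1/2},(2s)^{-1/2};\tfrac12\big)=1-\delta-2\beta r^3\tau\epsilon^2+O(\epsilon^4).$$
The variables $Y_1-Y_j$ and $Y_1+Y_j-2Y_l$ are independent. Expanding the density of the first at zero, each of the two terms involving $b$ contributes $\beta r^3(1-\eta)\epsilon^2/2+O(\epsilon^3)$.

The remaining term is $\lambda(1/3-\zeta_1^0)$. On the plane of contrasts it has integral zero, by symmetry, and a finite first absolute moment. It therefore contributes $O(\epsilon^3)$. Altogether,
$$p_i(e_i)=1-\delta+\beta r^3(1-\eta-2\tau)\epsilon^2+O(\epsilon^3)>1-\delta.$$
Finally, $\zeta-\psi^0$ is bounded and tends to zero as $\min_{i\ne j}|x_i-x_j|\to\infty$. Hence $p^\epsilon\to p^0$ uniformly, and Lemma 3 applies. ∎

**Lemma 5.** *For small $\gamma>0$ and then small $\epsilon$, Procedure II is valid and impartial and costs less than $h^2$.*

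*Proof.* The cost is below $h^2$ by the choice of $y$. Jensen's inequality and $q\le q_m$ give $E[e^{-\gamma q(X')}\mid X=x]\ge e^{-\gamma(q_m(x)+\nu)}$. Thus $\sum_i\pi_i\le1$, and the completion is a rule.

*Impartiality.* Reflection of $x_i,x_j$ about $\bar x_{ij}$ preserves $q_m$, and it preserves $P_\theta$ when $\theta_i=\theta_j$. It also exchanges $C_i$ and $C_j$. For example, for the pair $(1,3)$ it sends $(u_1,u_2)$ to $(-u_1,u_2-\kappa u_1)$. So the first term of (3.1) is balanced. The second is balanced because $X'$ has equal variances.

*Validity.* Write $F_i(\epsilon,\gamma)=p_i(e_i)$. After linear changes of variables, its terms are Gaussian integrals over fixed quadrants. It is therefore smooth up to $\epsilon=0$ and $\gamma=0$. Also, $F_i(0,\gamma)=1-\delta$.

At $\gamma=0$, we have $F_i=\frac13+\frac23D_i$, where, with $v=v_{13}$ and $\rho=\kappa/2$,
$$D_1=D_2=\Phi_2(v,\kappa v;\rho)-\Phi_2(-v,0;\rho),\qquad D_3=\Phi_2(v,v;\rho)-\Phi_2(-v,(1-\kappa)v;\rho).$$
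Let dots denote derivatives at $\epsilon=0$. Then $\dot v=r(y-1)/4$ and $\dot\kappa=-(y+1)/2$. The derivatives in $\rho$ cancel as in Lemma 2. Hence
$$\dot D_1=3\beta\dot v+\beta r\dot\kappa=\beta r(y-5)/4>0,\qquad \dot D_3=3\beta\dot v+\beta'r\dot\kappa,$$
where $\beta'=\phi(0)\Phi(-2r/\sqrt3)$. Since $\Phi/\phi$ is increasing and $\phi(r)\phi(r/\sqrt3)=\phi(0)\phi(2r/\sqrt3)$, we have $\beta'<\beta$. Thus $\dot D_3>0$ as well.

Fix $\gamma>0$ so small that $\partial_\epsilon F_i(0,\gamma)>0$ for all $i$. The difference $\psi_i(x)-E[\psi_i^0(X')\mid X=x]$ tends to zero almost everywhere and is $O(e^{-\gamma q(x)/2})$. It therefore tends to zero in $L^1$ of the plane of contrasts. Hence $p^\epsilon\to p^0$ uniformly, and Lemma 3 applies. ∎

**Lemma 6.** *For small $t$, then large $U$, and then all sufficiently small $\delta$, Procedure III is valid and impartial.*

*Proof. Balance.* The family $\pi^0$ is balanced because $X'$ has equal variances. The function $F$ has compact support and $K-2$ bounded weak derivatives. Gaussian integration by parts gives $E_\theta\mathcal D_lg=\theta_lE_\theta g$, so
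$$E_\theta\eta_{ij}=\prod_{l\ne i,j}(\theta_i-\theta_l)\;E_\theta F(u_{ij})\;E_\theta\chi_{ij}.$$
This vanishes if $\theta_i=\theta_l$ for some $l\ne i,j$, and it equals $E_\theta\eta_{ji}$ if $\theta_i=\theta_j$. Thus the family with $\eta_{ij}$ in position $i$, $\eta_{ji}$ in position $j$ and zero elsewhere is balanced. Hence so is $\pi$.

*Form of the correction.* Direct integration gives
$$\int f(u)e^{-u/2}du=0,\qquad \int f(u)e^{u/2}du=2e^{s/8}(e^{t/2}-e^{-t/2}).\tag{A.1}$$
As $u\to+\infty$, $B$ and its first $K-3$ derivatives decay faster than any exponential. As $u\to-\infty$, the same holds after subtracting a polynomial. By the first identity in (A.1), that polynomial has degree at most $K-4$, and is zero if $K=3$. Leibniz's rule now gives
$$f_U:=\Big(\frac12-\frac d{du}\Big)^{K-2}F=\chi(u/U)f+O(U^{-2}e^{-|u|/2})\,1\{|u|\le2U\}.\tag{A.2}$$
We take $U$ so large that $\int|f_U-f|e^{|u|/2}du\le t^2$.

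The functions $\eta_{ij},\eta_{ji}$ vanish outside
$$Z_{ij}=\{|u_{ij}|\le2U,\ \ |\bar x_{ij}-x_l-\tfrac12|\le2\mu^{-1/3}\text{ for }l\ne i,j\}.$$
For large $\mu$, these sets are disjoint for different unordered pairs. On $Z_{ij}$, we have $x_i-x_l=1/2+o(1)$. Also, $m_i^{-1}\partial_i$ acts on functions of $u_{ij}$ as $(1+o(1))\,d/du$. A derivative falling on any other factor contributes $O(\mu^{-2/3})$. Hence, uniformly on $Z_{ij}$,
$$\eta_{ij}=\chi_{ij}f_U(u_{ij})+o(1)\qquad(\mu\to\infty).\tag{A.3}$$

*Nonnegativity.* Only the sets $Z_{ij}$ need checking. There, put $u=u_{ij}$ and $c=\chi_{ij}\chi(u/U)\in[0,1]$. The noise added to $u$ has variance tending to $s$. By (A.2) and (A.3),
$$\pi_i=(1-t^2)\big[(1-c)\alpha(u)+c\,\alpha^*(u)\big]+t^2P(u+\sqrt sZ>T_0)+O(U^{-2}e^{-|u|/2})+o(1).$$
The same formula with $-u$ gives $\pi_j$, and all other components are $o(1)$.

The main terms are nonnegative. Since $\alpha(u)+\alpha(-u)\le1$ and $\alpha^*(u)+\alpha^*(-u)\le1$, they leave unused probability at least
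$$t^2P(|u+\sqrt sZ|\le T_0)\ge c_t\,U^{-3/2}e^{-|u|/2},$$
where $c_t>0$ does not depend on $U$. This dominates the errors for large $U$ and then large $\mu$. Thus the completion is nonnegative.

*Validity.* Put $\varepsilon_\mu=\bar\Phi(\sqrt{\mu/2})$. Fix $i$ and take any sequence $\theta^\mu\in\Omega_i$. Passing to a subsequence, suppose that $\mu(\theta_i^\mu-\theta_j^\mu-1)\to d_j\in[0,\infty]$ for each $j\ne i$.

Write $u'_{ij}=\mu(X_i'-X_j')$. The completion of $\pi^0$ fails to select $i$ with probability at most
$$\sum_{j\ne i}\Big[\Big(1-\frac1K\Big)P(u'_{ij}\le T)+\frac1KP(u'_{ij}<-T)\Big].\tag{A.4}$$
If $d_j<\infty$, the density of $u'_{ij}$ is everywhere at most $(1+o(1))\frac12\varepsilon_\mu e^{(u-d_j)/2}$. Since $Ee^{T_0/2}=2$, the $j$th term of (A.4) is at most
$$(1+o(1))\,\varepsilon_\mu e^{-d_j/2}(G_t+2t^2),\qquad G_t=\Big(1-\frac1K\Big)e^{t/2}+\frac1Ke^{-t/2}.$$

Corrections for pairs not containing $i$ are supported where $x_i\le x_j-1/4$ for some $j$. They contribute $o(\varepsilon_\mu)$. The pair $\{i,j\}$ adds
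$$(1-t^2)\,E\big[(1-1/K)\eta_{ij}-\eta_{ji}/K\big]\tag{A.5}$$
to $p_i$. If $d_j<\infty$, the density of $u_{ij}$ on $[-2U,2U]$ is $(1+o(1))\frac12\varepsilon_\mu e^{(u-d_j)/2-s/8}$.

Suppose first that all $d_j$ are finite. Then $\chi_{ij}\to1$ in probability, and $\chi_{ij}$ is independent of $u_{ij}$. By (A.1) and (A.3), for $\{i,j\}\not\subseteq A$ the gain (A.5) equals
$$\varepsilon_\mu e^{-d_j/2}\big[(1-1/K)(e^{t/2}-e^{-t/2})+O(t^2)+o(1)\big].$$
For such pairs, $G_t$ is therefore replaced by $e^{-t/2}+O(t^2)$. At most $|A|-1$ pairs containing $i$ are uncorrected, so
$$\limsup\frac{1-p_i}{\varepsilon_\mu}\le(|A|-1)G_t+(K-|A|)e^{-t/2}+O(t^2)=(K-1)(1-b_0t)+O(t^2).\tag{A.6}$$
The constants in these $O(t^2)$ terms depend only on $K$.

Suppose next that some $d_j=\infty$. That pair contributes $o(\varepsilon_\mu)$ to (A.4) and (A.5), by comparison with any finite $d_j$. Since $\int|f|e^{|u|/2}du=O(\sqrt t)$, each other pair contributes at most $(1+O(\sqrt t))\varepsilon_\mu$ to the error. The total is at most $(K-2)(1+O(\sqrt t))\varepsilon_\mu$, so (A.6) again holds for small $t$.

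Thus (A.6) holds uniformly over all $\Omega_i$. By (2.4), $(K-1)\varepsilon_\mu\sim e^{tb_1}\delta$. Since $b_1<b_0$, we have $e^{tb_1}(1-b_0t+O(t^2))<1$ for small $t$. Validity follows. ∎

**Lemma 7.** *Let $\mathcal U$ be as in (4.5).*

*(i) At $h^2\mathbf 1$, $\nabla\mathcal U=K(K-1)b_*w'$, where $b_*=\frac1{2h}\int\phi(z-h)\phi(z)\Phi(z)^{K-2}dz$.*

*(ii) With $e(x)=2\bar\Phi(\sqrt x/2)$,*
$$\mathcal U(m)=K-\sum_{i<j}(1+c_i+c_j)\,e(m_i+m_j)+\mathcal R(m),$$
*where $\nabla\mathcal R=O(he^{-h^2/3})$ as $h\to\infty$, uniformly for bounded $m-h^2\mathbf 1$.*

*Proof.* Write $L_i=\exp(\sqrt{m_i}Z_i-m_i/2)$ with independent standard normal $Z_i$. Ties have probability zero, and dominated convergence permits differentiation under the expectations.

(i) At $h^2\mathbf 1$, $\partial_{m_1}\log L_1=(Z_1-h)/(2h)$. Also, $E[L_1(Z_1-h);Z_1>z]=\phi(z-h)$. Hence $\partial_{m_1}E\max_iL_i=(K-1)b_*$.

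Put $\bar Z=(Z_1+Z_2)/2$ and $C=\max_{l\ge3}Z_l$. Then
$$2h\,\partial_{m_1}Q_{12}=E[L_1(Z_1-h);Z_1>Z_2\vee C]-\tfrac12E\big[\sqrt{L_1L_2}\,(Z_1-h)\operatorname{sgn}(Z_1-Z_2);\bar Z>C\big].$$
Let $I(z)=\int_z^\infty\phi(x)\phi(x-h)\,dx$. Given $C=z$, the first term is $\Phi(z)\phi(z-h)+I(z)$. The subtracted term is $I(z)$, because $E|Z_1-\bar Z|=\pi^{-1/2}$ and $E[\sqrt{L_1L_2};\bar Z>z]=2\sqrt\pi I(z)$. Averaging over $C$ gives $\partial_{m_1}Q_{12}=(K-2)b_*$.

Since $Q_{12}$ vanishes when $m_1=m_2$, its derivative in $m_2$ is $-(K-2)b_*$ and its other derivatives are zero. Thus $\partial_{m_i}\mathcal U=b_*[K-1+(K-2)c_i]=K(K-1)b_*w_i'$.

(ii) Expand every maximum in (4.5) into minima by inclusion–exclusion. We have $E(L_i\wedge L_j)=e(m_i+m_j)$. We also have
$$E\big(L_i\wedge\sqrt{L_iL_j}\big)=E\big(L_j\wedge\sqrt{L_iL_j}\big),$$
because $\log(L_i/L_j)$ is centred normal under the measure tilted by $\sqrt{L_iL_j}$. The minima of at most two variables therefore contribute $K-\sum_{i<j}e(m_i+m_j)$ to $E\max_iL_i$. To $Q_{ij}$ they contribute $-\sum_{l\ne i,j}[e(m_i+m_l)-e(m_j+m_l)]$. Summing gives the stated main term.

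Every remaining minimum is at most $(L_iL_jL_l)^{1/3}$ for some three distinct indices. This variable has mean $e^{-(m_i+m_j+m_l)/9}$. For large $h$, differentiation in $m_n$ multiplies a minimum by a factor of absolute value at most $1+|Z_n|$. Under the corresponding tilted measure, that factor has mean $O(h)$. The bound on $\nabla\mathcal R$ follows. ∎
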